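\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A positive-phase criterion for generalized gamma convolutions, with applications to noncentral laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar showed that a chi-square density with positive noncentrality is never hyperbolically completely monotone (HCM). The interest in HCM comes from Bondesson's theorem that an HCM density defines a generalized gamma convolution (GGC). We extend that theorem. Consider a probability density of the form
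\begin{equation*}
f(x)=\frac Cx\exp\left(-b_1x-\frac{b_0}{x}+\int_0^\infty\Bigl(\frac1{1+t}-\frac1{x+t}\Bigr)\varphi(t)\dd t\right),\qquad x>0,
\end{equation*}
with \(b_0,b_1\ge0\). It is HCM exactly when the phase \(\varphi\) is nonincreasing. We prove that it is GGC as soon as the positive part \(\varphi^+\) is nonincreasing. For step phases the condition is sharp: an integrable product \(x^{\beta-1}\prod_j(x+c_j)^{k_j}\) normalizes to a GGC density for all \(0<c_1<\dots<c_n\) if and only if the numbers \((\beta+k_1+\dots+k_j)^+\), \(0\le j\le n\), are nonincreasing. The proof uses hyperbolas with a moving centre. Combined with a recent characterization of Kloster, it also gives a criterion on the real line, which covers the Jones--Faddy skew \(t\) laws. For the noncentral family, we show that the reciprocal of a noncentral chi-square variable is GGC and that all its negative powers are infinitely divisible. The doubly noncentral \(F\) law is GGC if and only if its numerator is central. With the other parameters fixed, it is not infinitely divisible for large numerator noncentrality.
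\end{abstract}

\end{frontmatter}

\section{Introduction}

A function \(f:(0,\infty)\to(0,\infty)\) is called hyperbolically completely monotone (HCM) when, for each \(u>0\), the product \(f(uv)f(u/v)\) is a completely monotone function of
\begin{equation}
w=v+v^{-1}\in(2,\infty).
\end{equation}
A generalized gamma convolution (GGC) is a weak limit of finite convolutions of gamma laws. If reflected gamma laws are also allowed, one obtains Thorin's class \(\mathcal T(\R)\). All these laws are self-decomposable, hence infinitely divisible. Bondesson's theorem states that every HCM probability density is GGC \cite[Chapter~5]{Bondesson1992}. It grew out of Thorin's treatment of the lognormal law \cite{Thorin1977}, and it is the standard way to prove infinite divisibility from a density when the Laplace transform is intractable. Its model case \cite{Bondesson1979} is
\begin{equation}
\label{eq:product}
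f(x)=Cx^{\beta-1}\prod_{j=1}^n(x+c_j)^{k_j},\qquad 0<c_1<\dots<c_n,
\end{equation}
with every exponent \(k_j\) negative.

Baricz, Prabhu K, Singh and Vijesh asked whether this theory reaches the noncentral chi-square density \cite[Section~4.2]{Baricz2026}. A positive answer would have made reciprocals and ratios of such variables GGC, and in particular the noncentral \(F\) law. The central \(F\) law is infinitely divisible by \cite{IsmailKelker1979}. Salazar \cite{Salazar2026} gave a negative answer: a Bessel zero excludes HCM at every positive noncentrality. The difficulty is a general one. A single positive exponent in \eqref{eq:product}, that is, a single zero on the negative axis, puts a density outside the HCM class. One would like to know which zeros are really incompatible with the GGC property.

Our answer is stated in terms of the phase
\begin{equation}
\varphi(t)=\frac1\pi\arg\bigl(xf(x)\bigr)\Big|_{x=-t+i0},\qquad t>0.
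\end{equation}
Bondesson's representation of HCM functions says that \(\varphi\) is nonincreasing. We show that for the GGC conclusion only \(\varphi^+=\max(\varphi,0)\) has to be nonincreasing. Once the phase has reached zero, it may oscillate freely below that level. For the densities \eqref{eq:product}, this is the weakest sufficient condition that depends only on the ordered list of exponents. The reciprocal of a noncentral chi-square variable has a negative phase, so it is GGC in spite of the Bessel zeros.

Earlier work has gone beyond HCM in other directions. Behme and Bondesson \cite{BehmeBondesson2017} require only finitely many derivative signs, at the price of an independent gamma factor. Bondesson's product theorem \cite{Bondesson2015} yields GGC laws that are not HCM, such as the small negative powers of gamma variables treated by Bosch and Simon \cite{BoschSimon2015}, but it needs a factorization of the random variable. Kwa\'snicki and Simon \cite{KwasnickiSimon2022} characterize bell-shaped densities through the phase of the Fourier transform, whereas our hypothesis concerns the density itself. On the real line, Kloster \cite{Kloster2026} has characterized \(\mathcal T(\R)\) through characteristic functions and shown that it contains the Pearson type IV laws. We use his characterization for our one theorem on \(\R\).

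The method is a modification of the hyperbolic substitution of Thorin and Bondesson. They study \(f(x)f(y)\) along the hyperbolas \(xy=u^2\). We use the hyperbolas \((x-\ell)(y-\ell)=r^2\), whose centre moves along the diagonal. An exponential weight on any one of them still contributes to the Laplace transform with the right sign. The family can then be fitted to the point where the phase stops being positive.

\section{Main results}

\begin{definition}[Phases]
A phase is a measurable function \(\varphi:(0,\infty)\to\R\) with \(\int_0^\infty|\varphi(t)|(1+t)^{-2}\dd t<\infty\). We associate with it the function
\begin{equation}
\label{eq:h}
h_\varphi(x)=\exp\int_0^\infty\Bigl(\frac1{1+t}-\frac1{x+t}\Bigr)\varphi(t)\dd t,\qquad x>0.
\end{equation}
\end{definition}

Clearly \(h_{\varphi+\psi}=h_\varphi h_\psi\), and for \(c\ge0\) and \(k\in\R\),
\begin{equation}
\label{eq:step}
\varphi=k\mathbf 1_{(c,\infty)}\quad\Longrightarrow\quad h_\varphi(x)=\Bigl(\frac{x+c}{1+c}\Bigr)^k.
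\end{equation}
We consider the functions
\begin{equation}
\label{eq:f}
f(x)=Cx^{-1}e^{-b_1x-b_0/x}h_\varphi(x),\qquad C>0,\quad b_0,b_1\ge0.
\end{equation}
In this notation, the representation theorem of \cite[Chapter~5]{Bondesson1992} says that the HCM functions are exactly the functions \eqref{eq:f} with \(\varphi\) nonincreasing. Our main theorem weakens that hypothesis.

\begin{theorem}[Positive-phase criterion]
\label{thm:main}
Let \(f\) be a probability density on \((0,\infty)\) of the form \eqref{eq:f}. If \(\varphi^+\) is nonincreasing, then \(f\) is GGC.
\end{theorem}

For step phases there is a converse.

\begin{theorem}[Exact criterion for the exponents]
\label{thm:exact}
Let \(\beta>0\) and \(k_1,\dots,k_n\in\R\). Put \(S_j=\beta+k_1+\dots+k_j\) for \(0\le j\le n\), and assume \(S_n<0\), so that \eqref{eq:product} can be normalized to a probability density. The following are equivalent.
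\begin{enumerate}
\item[(i)] The density \eqref{eq:product} is GGC for all \(0<c_1<\dots<c_n\).
\item[(ii)] The density \eqref{eq:product} is self-decomposable for all \(0<c_1<\dots<c_n\).
\item[(iii)] \(S_0^+\ge S_1^+\ge\dots\ge S_n^+\).
\end{enumerate}
\end{theorem}

Bondesson's case is \(S_0\ge S_1\ge\dots\ge S_n\). An example outside it is
\begin{equation}
f(x)=C\,\frac{x^2(x+c_2)^3(x+c_4)^4}{(x+c_1)^7(x+c_3)^5},
\end{equation}
whose partial sums are \(3,-4,-1,-6,-2\).

The same method applies to skewed Student densities on the whole line.

\begin{theorem}[Bounded-phase criterion on the real line]
\label{thm:line}
Let \(\nu>0\) and \(\kappa\in\R\), and let \(\varphi\) be a phase with \(|\varphi|\le\nu\). If
\begin{equation}
\label{eq:line}
f(x)=C(1+x^2)^{-(\nu+1)/2}e^{\kappa\arctan x}\,h_\varphi\bigl(x+\sqrt{1+x^2}\bigr)
\end{equation}
is a probability density on \(\R\), then its law belongs to \(\mathcal T(\R)\).
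\end{theorem}

The case \(\varphi=0\) is Kloster's result on the Pearson type IV laws. For \(a,b>0\), the choice \(\kappa=0\), \(\nu=a+b\), \(\varphi\equiv a-b\) gives
\begin{equation}
f(x)=C\Bigl(1+\frac{x}{\sqrt{1+x^2}}\Bigr)^{a+1/2}\Bigl(1-\frac{x}{\sqrt{1+x^2}}\Bigr)^{b+1/2}.
\end{equation}
Up to scale, this is the skew \(t\) density of Jones and Faddy \cite{JonesFaddy2003}, which is therefore self-decomposable for all parameters. Theorems~\ref{thm:main}--\ref{thm:line} are proved in Section~\ref{sec:proofs}.

We turn to the noncentral laws, in the notation of \cite{Salazar2026}. For \(a,b>0\) and \(\theta\ge0\), let
\begin{equation}
p_{a,b,\theta}(y)=\frac{b^ae^{-\theta}}{\Gamma(a)}y^{a-1}e^{-by}F_a(b\theta y),\qquad F_a(z)={}_0F_1(;a;z).
\end{equation}
The chi-square density with \(\mu\) degrees of freedom and noncentrality \(\lambda\) is \(p_{\mu/2,1/2,\lambda/2}\). Let \(j_1<j_2<\cdots\) be the positive zeros of the Bessel function \(J_{a-1}\). Then \cite[Sections~15.27 and~15.41]{Watson1944}
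\begin{equation}
\label{eq:bessel}
F_a(z)=\prod_{k=1}^\infty\Bigl(1+\frac{4z}{j_k^2}\Bigr),\qquad \sum_{k=1}^\infty j_k^{-2}<\infty.
\end{equation}

\begin{corollary}[Inverse noncentral chi-square laws]
\label{cor:inverse}
Let \(a,b>0\) and \(\theta\ge0\). If \(Y\) has density \(p_{a,b,\theta}\), then \(1/Y\) is GGC.
\end{corollary}

\begin{proof}
Put \(t_k=4b\theta/j_k^2\). By \eqref{eq:bessel}, the density of \(1/Y\) is
\begin{equation}
f(x)=Cx^{-a-1}e^{-b/x}\prod_{k=1}^\infty\frac{x+t_k}{x}.
\end{equation}
By \eqref{eq:step}, this has the form \eqref{eq:f} with
\begin{equation}
\varphi(t)=-a-\#\{k:t_k\ge t\}.
\end{equation}
This is a phase because \(\sum_kt_k<\infty\). Since \(\varphi^+=0\), Theorem~\ref{thm:main} applies.
\end{proof}

For \(\theta>0\) this phase jumps upward at each \(t_k\). That is the Bessel-zero obstruction to HCM, and all the jumps take place below zero.

In the next two statements, \(Y_1\) and \(Y_2\) are independent, with densities \(p_{a_1,1,\theta_1}\) and \(p_{a_2,1,\theta_2}\), where \(a_i>0\) and \(\theta_i\ge0\). Up to scale, \(Y_1/Y_2\) is the doubly noncentral \(F\) variable with degrees of freedom \(2a_1,2a_2\) and noncentralities \(2\theta_1,2\theta_2\).

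\begin{corollary}[GGC range of the doubly noncentral \(F\) law]
\label{cor:F}
The ratio \(Y_1/Y_2\) is GGC if and only if \(\theta_1=0\).
\end{corollary}

\begin{proof}
A product of independent GGC variables is GGC \cite[Theorem~1]{Bondesson2015}. Together with Corollary~\ref{cor:inverse}, this settles the case \(\theta_1=0\).

Now let \(\theta_1>0\). The density of the ratio is \(Cx^{a_1-1}K(x)\), where
\begin{equation}
K(x)=\E\bigl[Y_2^{a_1}G(xY_2)\bigr],\qquad G(z)=e^{-z}F_{a_1}(\theta_1z).
\end{equation}
We have \(|G(z)|\le e^{(1+\theta_1/a_1)|z|}\), and \(\E e^{Y_2/2}<\infty\). Hence \(K\) is analytic near \(0\), with \(K(0)>0\) and
\begin{equation}
K^{(n)}(0)=G^{(n)}(0)\,\E Y_2^{a_1+n}.
\end{equation}
If a GGC density \(f\) satisfies \(f(x)\sim Cx^{a-1}\) as \(x\downarrow0\), with \(a,C>0\), then \(x^{1-a}f(x)\) is completely monotone \cite[Theorems~4.1.1 and~4.1.4]{Bondesson1992}. So if the ratio were GGC, then \((-1)^nG^{(n)}(0)\ge0\) for all \(n\). We finish with the argument of \cite{Salazar2026}. The entire function \(G(-t)\) would be at least \(G(0)=1\) for \(t>0\), whereas it vanishes at some \(t>0\) by \eqref{eq:bessel}.
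\end{proof}

The contrast between numerator and denominator persists at the level of infinite divisibility.

\begin{theorem}[Infinite divisibility in the noncentral family]
\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(a)] If \(Y\) has density \(p_{a,b,\theta}\), with \(a,b>0\) and \(\theta\ge0\), then \(Y^{-q}\) is infinitely divisible for every \(q>0\).
\item[(b)] For fixed \(a_1,a_2>0\) and \(\theta_2\ge0\), there is \(\theta_*<\infty\) such that \(Y_1/Y_2\) is not infinitely divisible when \(\theta_1>\theta_*\).
\end{enumerate}
\end{theorem}

This is proved in Section~\ref{sec:id}.

\section{Shifted hyperbolas and the two-copy test}

We use two characterizations.
\begin{enumerate}
\item[(B)] A law on \([0,\infty)\) is GGC if and only if its Laplace transform is HCM \cite[Theorem~6.1.1]{Bondesson1992}.
\item[(K)] The law of a real variable \(X\) belongs to \(\mathcal T(\R)\) if and only if there is a random vector \((U,V)\), with \(V\ge0\), such that
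\begin{equation}
\E e^{isX}\,\E e^{-is'X}=\E e^{i(s-s')U-ss'V}\qquad(s,s'>0);
\end{equation}
see \cite[Theorem~1.1 and Proposition~3.1]{Kloster2026}.
\end{enumerate}
Statement (K) is taken from a preprint and is needed only for Theorem~\ref{thm:line}, through part~(b) of the next proposition.

We also use three standard facts about complete monotonicity on an interval; see \cite{SSV2012}. It is preserved by convergent positive mixtures. A positive function \(H\) has it whenever \(-(\log H)'\) has it. Finally, if \(H\) and \(S'\) have it, then so does \(H\circ S\).

\begin{proposition}[Shifted-hyperbola test]
\label{prop:test}
Let \(f\) be a positive continuous probability density on \((0,\infty)\) in case~(a), and on \(\R\) in case~(b). With \(g\) as specified below, write
\begin{equation}
H_{\ell,r}(w)=g(\ell+rv)\,g(\ell+r/v),\qquad w=v+v^{-1}>2.
\end{equation}
\begin{enumerate}
\item[(a)] Let \(g(x)=xf(x)\) and fix \(c\ge0\). If \(H_{\ell,r}\) is completely monotone whenever \(\ell>0\) and \(r=\sqrt{\ell(\ell+c)}\), then \(f\) is GGC.
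\item[(b)] Let \(g(x)=\sqrt{1+x^2}\,f(x)\). If \(H_{\ell,r}\) is completely monotone whenever \(\ell\in\R\) and \(r=\pm\sqrt{1+\ell^2}\), then the law with density \(f\) belongs to \(\mathcal T(\R)\).
\end{enumerate}
\end{proposition}

\begin{proof}
Substitute \(x=\ell+rv\) and \(y=\ell+r/v\), with \(v>0\) and \(r=r(\ell)\). The Jacobian is
\begin{equation}
\label{eq:jacobian}
\left|\frac{\partial(x,y)}{\partial(\ell,v)}\right|=\frac{|rw+2rr'|}{v}.
\end{equation}

In case~(a), we have \(rw+2rr'=x+y+c\) and
\begin{equation}
\label{eq:curve-a}
xy=\ell(x+y+c).
\end{equation}
Conversely, given \(x,y>0\), define \(\ell\) by \eqref{eq:curve-a}. Then \((x-\ell)(y-\ell)=\ell(\ell+c)\) and \(x-\ell=x(x+c)/(x+y+c)>0\). So the substitution is a bijection of \((0,\infty)^2\) onto itself, and \eqref{eq:jacobian} gives
\begin{equation}
f(x)f(y)\dd x\dd y=H_{\ell,r}(w)\,\frac{\dd\ell}{\ell}\,\frac{\dd v}{v}.
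\end{equation}

In case~(b), we have \(rw+2rr'=x+y\), which has the sign of \(r\), and
\begin{equation}
\label{eq:curve-b}
xy=1+\ell(x+y).
\end{equation}
Conversely, if \(x+y\ne0\) and \(\ell\) is defined by \eqref{eq:curve-b}, then \((x-\ell)(y-\ell)=1+\ell^2\) and \(x-\ell=(1+x^2)/(x+y)\). So the two signs of \(r\) parametrize the two half-planes \(\pm(x+y)>0\) bijectively. Since \((1+x^2)(1+y^2)=r^2(x+y)^2\), on each half-plane
\begin{equation}
f(x)f(y)\dd x\dd y=H_{\ell,r}(w)\,\frac{\dd\ell}{|r|}\,\frac{\dd v}{v}.
\end{equation}

In both cases Bernstein's theorem gives \(H_{\ell,r}(w)=\int_{[0,\infty)}e^{-tw}m_{\ell,r}(\mathrm dt)\) with \(m_{\ell,r}\ge0\). By the continuity theorem for Laplace transforms, the finite measure \(e^{-3t}m_{\ell,r}(\mathrm dt)\) is weakly continuous in \(\ell\), so we may integrate over \(\ell\). Let \(X,X'\) be independent with density \(f\). We obtain a positive measure \(M\) in the variables \((\ell,r,t)\) such that, for bounded measurable \(\Psi\),
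\begin{equation}
\label{eq:mixture}
\E\Psi(X,X')=\int\!\!\int_0^\infty\Psi(\ell+rv,\ell+r/v)\,e^{-t(v+1/v)}\,\frac{\dd v}{v}\dd M.
\end{equation}
Taking \(\Psi=1\) shows that \(t>0\) almost everywhere with respect to \(M\).

If \(A\), \(B\) and \(AB\) have positive real parts, then
\begin{equation}
\label{eq:K0}
\int_0^\infty e^{-Av-B/v}\,\frac{\dd v}{v}=\int_0^\infty e^{-\tau-AB/\tau}\,\frac{\dd\tau}{\tau}.
\end{equation}
To see this, rotate the ray of integration to \(v=\tau/A\). During the rotation, the arguments of \(Av\) and \(B/v\) stay in a compact subinterval of \((-\pi/2,\pi/2)\).

Let \(s,s'\ge0\). Take \((z,z')=(s,s')\) in case~(a) and \((z,z')=(-is,is')\) in case~(b). Apply \eqref{eq:mixture} to \(\Psi(x,y)=e^{-zx-z'y}\), and then \eqref{eq:K0} with \(A=t+rz\) and \(B=t+rz'\). This is allowed because
\begin{equation}
AB=t^2+rt(z+z')+r^2ss'
\end{equation}
has positive real part in both cases. The result is
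\begin{equation}
\label{eq:two-copy}
\E e^{-zX}\,\E e^{-z'X}=\int\!\!\int_0^\infty e^{-(z+z')U-ss'V}\,e^{-\tau-t^2/\tau}\,\frac{\dd\tau}{\tau}\dd M,
\end{equation}
where \(U=\ell+rt/\tau\) and \(V=r^2/\tau\). Setting \(s=s'=0\) shows that \(e^{-\tau-t^2/\tau}\tau^{-1}\dd\tau\dd M\) is a probability measure.

In case~(b), formula \eqref{eq:two-copy} is the condition in (K). In case~(a) we have \(U>0\). So for fixed \(ss'\), the right-hand side of \eqref{eq:two-copy} is completely monotone in \(s+s'\). The Laplace transform of \(X\) is therefore HCM, and (B) applies.
\end{proof}

\section{The phase along a shifted hyperbola}

On each of these curves, the logarithmic derivative of \(h_\varphi(x)h_\varphi(y)\) is an explicit integral of the phase.

\begin{lemma}[Phase formula]
\label{lem:phase}
Let \(\varphi\) be a phase, let \(\ell>0\) and \(m\ge0\), and put
\begin{equation}
\alpha(t)=\frac{m+t^2}{\ell+t},\qquad t\ge0.
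\end{equation}
The function \(\alpha\) is nonnegative and convex, and it tends to infinity. Along the curve \(xy=\ell\sigma+m\), where \(x,y>0\) and \(\sigma=x+y\),
\begin{equation}
\label{eq:phase-formula}
-\frac{\dd}{\dd\sigma}\log\bigl(h_\varphi(x)h_\varphi(y)\bigr)=-\int_0^\infty\frac{\varphi(t)\alpha'(t)}{(\sigma+\alpha(t))^2}\dd t.
\end{equation}
\end{lemma}

\begin{proof}
The derivative \(\alpha'(t)=1-(\ell^2+m)/(\ell+t)^2\) is bounded and increasing, and \(\alpha(t)\sim t\) at infinity. On the curve,
\begin{equation}
(x+t)(y+t)=(\ell+t)\bigl(\sigma+\alpha(t)\bigr).
\end{equation}
Taking the logarithmic derivative in \(t\) gives
\begin{equation}
\frac1{x+t}+\frac1{y+t}=\frac1{\ell+t}+\frac{\alpha'(t)}{\sigma+\alpha(t)}.
\end{equation}
Hence, by \eqref{eq:h},
\begin{equation}
\log\bigl(h_\varphi(x)h_\varphi(y)\bigr)=\int_0^\infty\Bigl(\frac2{1+t}-\frac1{\ell+t}-\frac{\alpha'(t)}{\sigma+\alpha(t)}\Bigr)\varphi(t)\dd t.
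\end{equation}
The \(\sigma\)-derivative of the integrand is \(O(|\varphi(t)|(1+t)^{-2})\), locally uniformly in \(\sigma>0\). We may therefore differentiate under the integral sign.
\end{proof}

Each kernel \((\sigma+\alpha(t))^{-2}\) is completely monotone in \(\sigma\). So wherever \(\alpha\) increases, a nonpositive phase contributes with the right sign, whether or not it is monotone.

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:line}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(c=\sup\{t>0:\varphi(t)>0\}\), with \(c=0\) if the set is empty. Since \(\varphi^+\) is nonincreasing, \(\varphi\) is positive and nonincreasing on \((0,c)\), and \(\varphi\le0\) on \((c,\infty)\). If \(c=\infty\), then \(f\) is HCM and Bondesson's theorem applies. For \(c<\infty\) we verify Proposition~\ref{prop:test}(a) with this value of \(c\).

Fix \(\ell>0\), and regard \(H=g(x)g(y)\) as a function of \(\sigma=x+y=2\ell+rw\). By \eqref{eq:curve-a}, Lemma~\ref{lem:phase} applies with \(m=\ell c\). Also \(1/x+1/y=\sigma/(\ell(\sigma+c))\). Therefore
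\begin{equation}
\label{eq:three-terms}
-\frac{\dd}{\dd\sigma}\log H=b_1+\frac{b_0c}{\ell(\sigma+c)^2}-\Bigl(\int_0^c+\int_c^\infty\Bigr)\frac{\varphi(t)\alpha'(t)}{(\sigma+\alpha(t))^2}\dd t.
\end{equation}
The first two terms are completely monotone. From
\begin{equation}
\alpha(t)-c=\frac{t(t-c)}{\ell+t}
\end{equation}
we see that \(\alpha(0)=c\), that \(\alpha\le c\) on \([0,c]\), and that \(\alpha'\ge0\) on \([c,\infty)\). Thus \(-\varphi\alpha'\ge0\) on \((c,\infty)\), and this range contributes a completely monotone function to \eqref{eq:three-terms}.

It remains to treat \((0,c)\). For \(\lambda>0\), the set \(\{t\in(0,c):\varphi(t)>\lambda\}\) is an interval, possibly empty, with endpoints \(0\) and \(\tau(\lambda)\in[0,c]\). The function \(\varphi\) is integrable on \((0,c)\), so Fubini's theorem gives
\begin{equation}
\begin{split}
-\int_0^c\frac{\varphi(t)\alpha'(t)}{(\sigma+\alpha(t))^2}\dd t
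&=\int_0^\infty\Bigl(\frac1{\sigma+\alpha(\tau(\lambda))}-\frac1{\sigma+c}\Bigr)\dd\lambda\\
&=\int_0^\infty\!\!\int_{\alpha(\tau(\lambda))}^{c}\frac{\dd u}{(\sigma+u)^2}\dd\lambda.
\end{split}
\end{equation}
This is completely monotone because \(0\le\alpha(\tau(\lambda))\le c\).

So \eqref{eq:three-terms} is completely monotone. Hence \(H\) is completely monotone in \(\sigma\), and therefore in \(w\). Proposition~\ref{prop:test}(a) shows that \(f\) is GGC.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put \(c_0=0\) and \(c_{n+1}=\infty\). By \eqref{eq:step}, the density \eqref{eq:product} has the form \eqref{eq:f}, with \(\varphi=S_j\) between \(c_j\) and \(c_{j+1}\). So Theorem~\ref{thm:main} gives (iii)\(\Rightarrow\)(i). Every GGC is self-decomposable, so (i)\(\Rightarrow\)(ii).

Assume (ii). The Laplace transform \(L\) of a self-decomposable law on \([0,\infty)\) satisfies
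\begin{equation}
-\log L(s)=\delta s+\int_0^\infty(1-e^{-sx})\frac{\rho(x)}{x}\dd x,
\end{equation}
with \(\delta\ge0\) and \(\rho\ge0\) nonincreasing \cite[Chapter~5]{SSV2012}. Hence
\begin{equation}
-\frac{sL'(s)}{L(s)}=\delta s+\int_0^\infty e^{-x}\rho(x/s)\dd x
\end{equation}
is nondecreasing in \(s\). In other words,
\begin{equation}
\label{eq:concave}
u\longmapsto\log L(e^u)\quad\text{is concave on }\R.
\end{equation}
This property is preserved by positive constant factors and by finite positive pointwise limits.

Fix \(j\ge1\) with \(S_j>0\). We must show that \(S_j\le S_{j-1}^+\). For \(i>j\), replace \((x+c_i)^{k_i}\) by \((1+x/c_i)^{k_i}\) and let \(c_i\to\infty\). By dominated convergence, \eqref{eq:concave} holds for the Laplace transform of
\begin{equation}
W(x)=x^{\beta-1}(x+\eta)^{k_j}\prod_{i<j}(x+i\varepsilon)^{k_i},\qquad 0<\varepsilon\le\eta/j.
\end{equation}
The ratio of \(W(x)\) to \(x^{\beta-1}(x+\varepsilon)^{S_{j-1}-\beta}(x+\eta)^{k_j}\) lies between two positive constants independent of \(x\), \(\varepsilon\) and \(\eta\).

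Suppose first that \(S_{j-1}>0\). Take \(\eta=1\) and let \(\varepsilon\downarrow0\). The integral of \(W\) over \((0,\varepsilon)\) is \(O(\varepsilon^{S_{j-1}})\), and dominated convergence applies on \((\varepsilon,\infty)\). So \eqref{eq:concave} holds for
\begin{equation}
\label{eq:limit-1}
L(s)=\int_0^\infty e^{-sx}x^{S_{j-1}-1}(x+1)^{k_j}\dd x.
\end{equation}

Suppose next that \(S_{j-1}\le0\). For \(\varepsilon=\eta/j\), scaling shows that \(\int_0^\eta W\) is a constant multiple of \(\eta^{S_j}\), which is less than \(1\) for small \(\eta\). For fixed \(\eta\), Fatou's lemma shows that this integral tends to infinity as \(\varepsilon\downarrow0\). By continuity we can choose \(\varepsilon=\varepsilon(\eta)\) so that \(\int_0^\eta W=1\). Now let \(\eta\downarrow0\). On \((\eta,\infty)\), the function \(W\) is bounded by a constant times \(x^{S_j-1}\), and it converges pointwise to \(x^{S_j-1}\). So \eqref{eq:concave} holds for
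\begin{equation}
\label{eq:limit-2}
L(s)=1+\Gamma(S_j)s^{-S_j}.
\end{equation}

In both \eqref{eq:limit-1} and \eqref{eq:limit-2},
\begin{equation}
\lim_{u\to-\infty}\frac{\log L(e^u)}{u}=-S_j,\qquad
\lim_{u\to+\infty}\frac{\log L(e^u)}{u}=-S_{j-1}^+.
\end{equation}
Concavity forces \(-S_j\ge-S_{j-1}^+\). This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
We verify Proposition~\ref{prop:test}(b). The substitution \(t\mapsto1/t\) in \eqref{eq:h} gives \(h_\varphi(1/\xi)=h_{\tilde\varphi}(\xi)\), where \(\tilde\varphi(t)=-\varphi(1/t)\). So \(f(-x)\) satisfies the same hypotheses as \(f(x)\), and it is enough to consider \(r>0\).

Fix \(\ell\in\R\), and let \(x=\ell+rv\) and \(y=\ell+r/v\). Then \(\sigma=x+y>0\). By \eqref{eq:curve-b}, the angle
\begin{equation}
\omega=\arctan x+\arctan y\in(0,\pi)
\end{equation}
has cotangent \(-\ell\), so it does not depend on \(v\). Put
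\begin{equation}
\xi=x+\sqrt{1+x^2},\quad \eta=y+\sqrt{1+y^2},\quad S=\xi+\eta,\quad T=\tan\frac\omega2>0.
\end{equation}
Since \(\arctan\xi=\pi/4+\frac12\arctan x\), and likewise for \(\eta\), we have \(\arctan\xi+\arctan\eta=(\pi+\omega)/2\). Taking cotangents gives
\begin{equation}
\label{eq:xi-curve}
\xi\eta=TS+1,\qquad\text{and hence}\qquad(1+\xi^2)(1+\eta^2)=(1+T^2)S^2.
\end{equation}

Let \(\psi=\varphi+\nu\), so that \(0\le\psi\le2\nu\). As \(\sqrt{1+x^2}=(1+\xi^2)/(2\xi)\),
\begin{equation}
g(x)=2^\nu Ce^{\kappa\arctan x}(1+\xi^2)^{-\nu}h_\psi(\xi).
\end{equation}
So \(H=g(x)g(y)\) is a constant multiple of \(S^{-2\nu}h_\psi(\xi)h_\psi(\eta)\). Apply Lemma~\ref{lem:phase} to the curve \eqref{eq:xi-curve}, for which \(\alpha(t)=(1+t^2)/(T+t)\). It gives
\begin{equation}
-\frac{\dd}{\dd S}\log H=\frac{2\nu}{S}-\int_0^\infty\frac{\psi(t)\alpha'(t)}{(S+\alpha(t))^2}\dd t.
\end{equation}
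Let \(t_0\) be the minimum point of \(\alpha\). Write \(1/S=\int_0^\infty(S+u)^{-2}\dd u\), and on \(u>\alpha(t_0)\) substitute \(u=\alpha(t)\) with \(t>t_0\). The right-hand side becomes
\begin{equation}
\int_0^{\alpha(t_0)}\frac{2\nu\dd u}{(S+u)^2}
+\int_0^{t_0}\frac{\psi(t)|\alpha'(t)|}{(S+\alpha(t))^2}\dd t
+\int_{t_0}^\infty\frac{(2\nu-\psi(t))\alpha'(t)}{(S+\alpha(t))^2}\dd t.
\end{equation}
All three numerators are nonnegative. Hence \(H\) is completely monotone in \(S\).

Finally, \(2x=\xi-1/\xi\), \(2y=\eta-1/\eta\) and \eqref{eq:xi-curve} give \(2\sigma=TS^2/(TS+1)\). Therefore
\begin{equation}
S=\sigma+\sqrt{\sigma(\sigma+2/T)}.
\end{equation}
This function is increasing, and
\begin{equation}
-S''(\sigma)=T^{-2}\sigma^{-3/2}(\sigma+2/T)^{-3/2}
\end{equation}
is completely monotone. So \(S'\) is completely monotone, and \(H\) is completely monotone in \(\sigma=2\ell+rw\), hence in \(w\).
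\end{proof}

\section{Proof of Theorem~\ref{thm:id}}
\label{sec:id}

\begin{proof}[Proof of part (a)]
A smooth density on \(\R\) is bell-shaped if it tends to zero at \(\pm\infty\) and its \(n\)-th derivative changes sign exactly \(n\) times, for every \(n\). Bell-shaped densities are infinitely divisible \cite[Corollary~1.4]{KwasnickiSimon2022}.

The partial products in \eqref{eq:bessel} increase to \(F_a\) on \([0,\infty)\), and infinite divisibility is preserved by weak limits. So we may assume that \(Y\) has density \(Cy^{a-1}e^{-by}P_0(y)\), where \(P_0\) is a polynomial of degree \(d\ge0\) with \(d\) distinct negative zeros.

Let \(f\) be the density of \(Y^{-q}\), extended by zero to \(x\le0\). For \(x>0\) put \(y=x^{-1/q}\), so that \(\mathrm d/\mathrm dx=-q^{-1}y^{q+1}\,\mathrm d/\mathrm dy\). With \(\gamma_n=a+(n+1)q\), induction gives
\begin{equation}
f^{(n)}(x)=C(-1)^nq^{-n-1}y^{\gamma_n}e^{-by}P_n(y),
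\end{equation}
where
\begin{equation}
P_{n+1}(y)=(\gamma_n-by)P_n(y)+yP_n'(y).
\end{equation}
Thus \(P_n\) has degree \(d+n\). Moreover, \(f\) is smooth on \(\R\) and all its derivatives vanish at \(\pm\infty\). By Rolle's theorem, \(f^{(n)}\) changes sign at least \(n\) times.

For the reverse bound, suppose that \(P_n\) has at least \(d\) distinct negative zeros. The function \(|y|^{\gamma_n}e^{-by}P_n(y)\) vanishes at these points and at \(0\). On \(y<0\) its derivative is \(y^{-1}|y|^{\gamma_n}e^{-by}P_{n+1}(y)\). By Rolle's theorem, \(P_{n+1}\) also has at least \(d\) distinct negative zeros. By induction, each \(P_n\) has at most \(n\) positive zeros. Hence \(f\) is bell-shaped.
\end{proof}

\begin{proof}[Proof of part (b)]
Write \(\theta=\theta_1\), and let \(L_\theta\) be the Laplace transform of \(Y_1/Y_2\). Termwise integration gives \(\E e^{-sY_1}=(1+s)^{-a_1}e^{-\theta s/(1+s)}\). Hence, with \(Z=Y_2/\theta\),
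\begin{equation}
\label{eq:F-laplace}
L_\theta(\theta s)=\E\Bigl[(1+s/Z)^{-a_1}\exp\Bigl(-\frac{\theta s}{s+Z}\Bigr)\Bigr].
\end{equation}
We claim that for each \(s>0\),
\begin{equation}
\label{eq:F-limit}
\lim_{\theta\to\infty}-\frac1\theta\log L_\theta(\theta s)=\Lambda(s):=\inf_{z>0}\Bigl(z+\frac{s}{s+z}\Bigr).
\end{equation}

Let \(0<\varepsilon<1/2\). By \eqref{eq:bessel}, the density \(p\) of \(Y_2\) satisfies
\begin{equation}
Cy^{a_2-1}e^{-y}\le p(y)\le C_\varepsilon y^{a_2-1}e^{-(1-\varepsilon)y}.
\end{equation}
Inserting the upper bound in \eqref{eq:F-laplace} gives
\begin{equation}
L_\theta(\theta s)\le C_\varepsilon e^{-(1-2\varepsilon)\theta\Lambda(s)}\int_0^\infty y^{a_2-1}e^{-\varepsilon y}\dd y.
\end{equation}
For a lower bound, restrict \(Z\) to a nondegenerate compact interval in \((0,\infty)\) on which \(z+s/(s+z)\le\Lambda(s)+\varepsilon\). This gives \(L_\theta(\theta s)\ge C'\theta^{a_2}e^{-\theta(\Lambda(s)+\varepsilon)}\), with \(C'>0\) independent of \(\theta\). The two bounds prove \eqref{eq:F-limit}. Direct minimization yields
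\begin{equation}
\Lambda(s)=
\begin{cases}
2\sqrt s-s,&0<s\le1,\\
1,&s\ge1.
\end{cases}
\end{equation}

Suppose that \(Y_1/Y_2\) is infinitely divisible along a sequence \(\theta\to\infty\). Then \(\Lambda\) is a pointwise limit of Bernstein functions, so it is a Bernstein function \cite[Chapter~3]{SSV2012}. In particular it is analytic on \((0,\infty)\). This is impossible, because \(\Lambda\) is constant on \([1,\infty)\) but not on \((0,1)\).
\end{proof}

\begin{remark}[Why part (a) is not a GGC statement]
If \(\theta>a\), then \(Y^{-q}\) fails to be GGC for all small \(q>0\). Otherwise \((1-Y^{-q})/q\to\log Y\) would place \(\log Y\) in \(\mathcal T(\R)\). By Thorin's representation \cite[Chapter~7]{Bondesson1992}, the logarithmic derivative of the meromorphic function
\begin{equation}
\E Y^z=b^{-z}e^{-\theta}\frac{\Gamma(a+z)}{\Gamma(a)}\,{}_1F_1(a+z;a;\theta)
\end{equation}
would then have nonnegative imaginary part for \(\operatorname{Im}z>0\). The last factor equals \(1\) at \(z=-a\) and \(1-\theta/a<0\) at \(z=-a-1\), so it vanishes in between. Just above such a zero, the imaginary part of the logarithmic derivative is negative.
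\end{remark}

\section{Final remarks}

The HCM condition asks for a monotone phase, while the GGC conclusion needs monotonicity only of its positive part. Theorem~\ref{thm:exact} shows that, for products of powers, nothing more can be deduced from the ordered exponents alone. In the noncentral family, the Bessel zeros of \cite{Salazar2026} are harmless in a denominator, whereas in the numerator of an \(F\) ratio they rule out the GGC property.

Theorem~\ref{thm:main} is a sufficient condition for an individual density, and we do not classify \eqref{eq:product} for fixed locations \(c_j\). We have not determined the analogue of Theorem~\ref{thm:exact} for infinite divisibility, or the exact set of noncentralities for which the \(F\) law is infinitely divisible. Positive powers of noncentral chi-square variables are also outside the scope of these results.

\end{document}
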